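# Optimal Control of the Delayed Fourier Law and the Accuracy of the Cattaneo Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cattaneo equation is the first order Taylor approximation of a heat equation with delay $\tau$, whose forward problem is ill-posed. We ask whether its optimal controls nevertheless approximate those of the delayed equation. We study a tracking problem with positive control cost on a smooth domain, with regular data compatible with the boundary condition. Without control constraints, the $L^2$ error of the controls is $O(\tau^2)$, and this is sharp. For box constraints $a\le u\le b$ with $a\le0<b$, the error is $O((\tau|\log\tau|)^{5/4})$. It is at least $c\tau^{5/4}$ whenever the initial value of the limiting control is not in $H^2$. For controls supported in a subdomain and zero initial data, the error does not tend to zero, except for targets in a closed proper subspace. In that case the delayed problem converges to a state-constrained problem for the heat equation.

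## 1. Introduction

The delayed Fourier law states that the heat flux at time $t+\tau$ equals $-\nabla y(t)$, where $y$ is the temperature. If $u(t)$ denotes the heat source released at time $t+\tau$, the energy balance gives the *delayed heat equation*

$$
\begin{aligned}
y'(t+\tau)-\Delta y(t)&=u(t)&&\text{in }(0,T)\times\Omega,\\
y&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(t)&=y_0+ty_1&&\text{in }[0,\tau]\times\Omega .
\end{aligned}\tag{1.1}
$$

Expanding in $\tau$ to first order gives the Cattaneo equation

$$\tau y''+y'-\Delta y=u,\qquad y|_{\partial\Omega}=0,\quad y(0)=y_0,\quad y'(0)=y_1,\tag{1.2}$$

and expanding to order zero gives the heat equation

$$y'-\Delta y=u,\qquad y|_{\partial\Omega}=0,\quad y(0)=y_0.\tag{1.3}$$

Blauth, Pinnau, Andres and Totzeck [1] compare the optimal control problems

$$\min_{u\in U_{\rm ad}}\ \tfrac12\|y-y_d\|^2+\tfrac\tau2\|y(T)-y_d(T)\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|^2\quad\text{s.t. (1.2)},\tag{C}$$

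$$\min_{u\in U_{\rm ad}}\ \tfrac12\|y-y_d\|^2+\tfrac\lambda2\|u\|^2\quad\text{s.t. (1.3)},\tag{F}$$

where $\|\cdot\|$ is the norm of $L^2(0,T;L^2(\Omega))$. They prove that the solutions differ by $O(\tau)$, for compatible data and admissible sets bounded in $H^1(0,T;H^1(\Omega))$. They use the terminal term in (C) to obtain a compatibility condition for the adjoint equation.

This term has another interpretation. In (1.1), a control on $(0,T)$ determines the state on $(0,T+\tau)$, so the natural tracking problem for the lagged law is

$$\min_{y,\ u\in U_{\rm ad}}\ \tfrac12\int_0^{T+\tau}\|y-y_d\|_{L^2(\Omega)}^2\,dt+\tfrac\lambda2\|u\|^2\quad\text{s.t. (1.1)}.\tag{L}$$

Problem (C), including its terminal term, is exactly the first order expansion of (L). *Does it approximate (L), and does it do so better than (F)?*

The forward problem suggests a negative answer. Equation (1.1) is ill-posed [6, 11, 12], since every eigenmode of $-\Delta$ with eigenvalue above $\pi/(2\tau)$ is unstable and the growth rates are unbounded. Still, (L) makes sense as a minimization over pairs $(y,u)$, as in Lions' theory of singular systems [15].

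Write $u_L,u_C,u_F$ for the three optimal controls. For $\lambda>0$ and the regular data of Assumption 2.1, we obtain the following answer.

| Admissible controls | $\lVert u_L-u_C\rVert$ as $\tau\to0$ | Theorem |
|---|---|---|
| unconstrained | $O(\tau^2)$ | 3.3 |
| $a\le u\le b$ with $a\le0<b$ | $O\big((\tau\log\frac1\tau)^{5/4}\big)$, and at least $c\tau^{5/4}$ if $u_F(0)\notin H^2(\Omega)$ | 3.5, 3.7 |
| supported in a subdomain, with $y_0=y_1=0$ | positive limit for all $y_d$ outside a closed proper subspace | 3.8 |

In the first two cases $\|u_L-u_F\|=O(\tau)$, and this cannot be improved in general. So the Cattaneo model is the better approximation there.

The closest earlier work is [1]. Vanishing hyperbolic relaxation in other control problems is studied in [4, 5]. All these papers compare well-posed equations. Continuity of optimal solutions with respect to delays is proved in [2] for finite-dimensional systems. For equations with delay in the highest order term, [13] treats exact controllability at a fixed delay, and [14] treats the forward limit $\tau\to0$ for one-dimensional thermoelasticity in an adapted topology. We know of no earlier convergence result for (L).

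Section 2 establishes well-posedness and uniform bounds, and Section 3 contains the main results. Section 4 exhibits all three orders for one family of targets, and Section 5 concludes. Two technical proofs are given in Appendix A.

### 1.1. Preliminaries & Notations

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary, and let $H=L^2(\Omega)$ with scalar product $(\cdot,\cdot)$. Let $A=-\Delta$ with Dirichlet conditions. Its eigenvalues are $0<\mu_1\le\mu_2\le\dots$, its orthonormal eigenfunctions are $e_j$, and $e_1>0$. We write
$$v^j=(v,e_j),\qquad V_s=D(A^{s/2}),\qquad |v|_s=\|A^{s/2}v\|_H .$$
Thus $V_1=H^1_0(\Omega)$ and $V_2=H^2(\Omega)\cap H^1_0(\Omega)$.

The norm and scalar product of $L^2(0,T;H)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Those of $L^2(0,T+\tau;H)$ carry the subscript $+$.

Let $P$ be the orthogonal projection onto the modes with $\tau\mu_j\le1$, and let $P^\perp=I-P$. Then
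$$|P^\perp v|_r\le\tau^{(s-r)/2}|v|_s\qquad(r\le s).\tag{1.4}$$

Fix an integer $m>d/2+1$. We have $V_m\hookrightarrow C^1(\overline\Omega)$, and Hopf's lemma gives $e_1\ge c\operatorname{dist}(\cdot,\partial\Omega)$. Hence
$$|v(x)|\le C|v|_m\,e_1(x)\qquad(v\in V_m,\ x\in\Omega).\tag{1.5}$$

All statements are for sufficiently small $\tau>0$. The positive constants $c,C$ may depend on the data, but not on $\tau$ or $j$.

## 2. Well-Posedness of the Optimal Control Problems

**Assumption 2.1.** Let $\lambda>0$, let $y_0,y_1\in V_s$ for all $s$, and let
$$y_d\in Y_d:=H^2(0,T+1;H)\cap L^2(0,T+1;V_4).$$
The set $U_{\rm ad}\subset L^2(0,T;H)$ is of one of two types.

* *Box constraints:* $U_{a,b}=\{u:a\le u\le b\text{ a.e.}\}$, with constants $-\infty\le a\le0<b\le\infty$. This includes the unconstrained case.
* *Localized controls:* $U_\omega=\{u:u=0\text{ a.e. in }(0,T)\times O\}$, where $\omega\subset\Omega$ is open and nonempty and $O:=\Omega\setminus\overline\omega\ne\emptyset$. Here we also assume $y_0=y_1=0$.

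This assumption holds throughout. The trace theorem gives $Y_d\hookrightarrow C([0,T+1];V_3)$. For box constraints we put $\Pi(r)=\min\{b,\max\{a,r\}\}$ and fix a positive multiple $\phi$ of $e_1$ with $2\phi\le b$.

We subtract $y_0+ty_1$ from the states and from $y_d$, keeping the notation. This preserves the costs and Assumption 2.1. From now on, all three equations therefore have **zero initial data and right-hand side $u+f$**, where
$$f(t)=-y_1-A(y_0+ty_1).$$

### 2.1. Optimal Control of the Delayed Heat Equation

We call $(y,u)\in L^2(0,T+\tau;H)\times U_{\rm ad}$ *feasible* if, for every $j$, we have $y^j\in H^1(0,T+\tau)$ and
$$(y^j)'(t+\tau)+\mu_jy^j(t)=(u+f)^j(t)\ \text{ a.e. in }(0,T),\qquad y^j=0\ \text{ on }[0,\tau].\tag{2.1}$$
This is the very weak formulation of (1.1). Integrating it shows that, for a.e. $t\in(0,T)$,
$$\int_0^ty\,ds\in V_2,\qquad y(t+\tau)+A\int_0^ty\,ds=\int_0^t(u+f)\,ds.\tag{2.2}$$

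**Theorem 2.2.** *Problem (L) has a unique solution $(y_L,u_L)$, even if $y_d$ is only in $L^2(0,T+1;H)$. The map $y_d\mapsto(y_L,\sqrt\lambda\,u_L)$ is nonexpansive in the $L^2$ norms.*

*Proof.* By the method of steps, each $y^j$ is a continuous affine function of $u^j$. Hence the feasible set is closed and convex.

It is also nonempty. For $U_\omega$ it contains $(0,0)$. For $U_{a,b}$ take $u=\phi-P^\perp f$. Then $0\le u\le2\phi$ by (1.4) and (1.5), and $u+f$ has only finitely many modes.

The solution of (L) is the projection of $(y_d,0)$ onto the feasible set in the norm $(\|y\|_+^2+\lambda\|u\|^2)^{1/2}$. Both claims follow. ∎

**Remark 2.3.** The condition $a\le0$ cannot be dropped. Let $f=0$ and $u\ge a>0$. Then (2.2) gives $y(t+\tau)\ge at$ for $0<t<\tau$. Hence $\int_0^ty\,ds\ge a(t-\tau)^2/2$ for $\tau<t<2\tau$, which is impossible for an element of $V_2$. So there is no feasible pair.

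### 2.2. Optimal Control of the Cattaneo and Heat Equations

Problems (C) and (F) are standard strictly convex problems, with unique solutions $(y_C,u_C)$ and $(y_F,u_F)$. The solution of (F) depends nonexpansively on $y_d$, as in Theorem 2.2.

Let $S_0$ be the solution operator of the heat equation with zero initial value. The adjoint states are $p_F=S_0^*(y_F-y_d)$ and, as in [1], the solution of
$$\tau p_C''-p_C'+Ap_C=y_C-y_d,\qquad p_C(T)=0,\quad -p_C'(T)=(y_C-y_d)(T).\tag{2.3}$$
Put $q=-p_C/\lambda$ and $q_F=-p_F/\lambda$. The necessary and sufficient optimality conditions say that $u_C$ and $u_F$ are the projections of $q$ and $q_F$ onto $U_{\rm ad}$.

Our admissible sets are not covered by [1], so we adapt its energy argument.

**Lemma 2.4.** *The adjoint state $p_C$ is bounded in $H^2(0,T;H)\cap L^\infty(0,T;V_2)$ uniformly in $\tau$, and*
$$\|u_C-u_F\|+\|y_C-y_F\|+\max_{t\in[0,T]}|p_C(t)-p_F(t)|_0\le C\tau .$$

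*Proof.* Testing $\tau z''+z'+Az=w$ with $z'$, mode by mode, gives
$$\tau|z'(t)|_0^2+|z(t)|_1^2+\int_0^t|z'|_0^2\,ds\le\|w\|^2+\tau|z'(0)|_0^2+|z(0)|_1^2.\tag{2.4}$$
Comparison with the zero control bounds $\|u_C\|$, and (2.4) then bounds $\|y_C'\|$ and $|y_C(T)|_1$.

By (2.3) we have $p_C''(T)=0$. Apply (2.4) to $p_C'(T-\cdot)$. This bounds $\|p_C''\|$, $\sup_t|p_C'|_1$ and $\sqrt\tau\sup_t|p_C''|_0$. Equation (2.3) then bounds $\sup_t|p_C|_2$.

Since $y_C'(0)=0$, we have $y_C=S_0(u_C+f)-\tau(S_0y_C')'$. Therefore
$$p_C=S_0^*\big(S_0(u_C+f)-\tilde y_d\big),\qquad\tilde y_d=y_d+\tau(S_0y_C')'+\tau p_C''.$$
So $u_C$ solves (F) with target $\tilde y_d$. Since $\|(S_0w)'\|\le\|w\|$, we have $\|\tilde y_d-y_d\|\le C\tau$. The estimate follows from nonexpansiveness and the boundedness of $S_0,S_0^*:L^2(0,T;H)\to C([0,T];H)$. ∎

By weak compactness, $p_F$ satisfies the same bounds as $p_C$, and the $V_2$ bounds hold for every $t\in[0,T]$. For box constraints, $u_C=\Pi(q)$ is bounded in $W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V_1)$.

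## 3. Asymptotic Analysis

Up to the end of Section 3.3, let $U_{\rm ad}=U_{a,b}$. For $w\in L^2(0,T;H)$, let $Sw\in L^2(0,T+\tau;H)$ solve (2.1) with right-hand side $Pw$. Define
$$\hat y=S(u_C+f),\qquad\hat p=S^*(\hat y-y_d).$$
These are the state and adjoint state that the Cattaneo control produces in the low modes of the delayed equation.

**Lemma 3.1.** *The operator $S$ is bounded uniformly in $\tau$, and*
$$\|\hat y-y_C\|\le C\tau^{3/2},\qquad\|\hat p-p_C\|\le C\tau^2 .$$

*Proof.* See Appendix A.1. ∎

For $v\in[a,b]$ and $r\in\mathbb R$, let
$$\Psi(v,r)=|v-\Pi(r)|^2+2(\Pi(r)-r)(v-\Pi(r)).$$
Both summands are nonnegative, and $\Psi$ is convex in $v$. For $v\in U_{a,b}$, put
$$\mathcal E(v)=\int_0^T\!\!\int_\Omega\Psi(v,q)\,dx\,dt=\|v-u_C\|^2+2\langle u_C-q,v-u_C\rangle .$$

The next lemma reduces the error analysis to the construction of one feasible pair. It follows Falk's argument for variational inequalities [7] and needs no stability of the high modes.

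**Lemma 3.2.** *Every feasible pair $(\tilde y,\tilde u)$ satisfies*
$$\|u_L-u_C\|^2+\|y_L-\hat y\|_+^2\le C\big(\tau^4+\mathcal E(\tilde u)+\|P^\perp\tilde y\|_+^2\big).$$

*Proof.* Let $Y=\tilde y-y_L$ and $U=\tilde u-u_L$, so that $PY=SU$. Optimality of $(y_L,u_L)$ gives $\langle y_L-y_d,Y\rangle_++\lambda\langle u_L,U\rangle\ge0$. Moreover, $\langle\hat y-Py_d,Y\rangle_+=\langle\hat p,U\rangle$. Hence
$$
\begin{aligned}
\|Y\|_+^2+\lambda\|U\|^2&\le\langle\tilde y-y_d,Y\rangle_++\lambda\langle\tilde u,U\rangle\\
&=\langle\tilde y-\hat y-P^\perp y_d,Y\rangle_++\langle\hat p-p_C+\lambda(\tilde u-u_C),U\rangle+\lambda\langle u_C-q,U\rangle .
\end{aligned}
$$
Since $\langle u_C-q,u_L-u_C\rangle\ge0$, the last term is at most $\lambda\mathcal E(\tilde u)/2$. We also have
$$\|\tilde u-u_C\|^2\le\mathcal E(\tilde u),\qquad\|P^\perp y_d\|_+\le C\tau^2,\qquad\|\tilde y-\hat y\|_+\le C\|\tilde u-u_C\|+\|P^\perp\tilde y\|_+ .$$
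The claim follows from Lemma 3.1, Young's inequality and the triangle inequality. ∎

### 3.1. Quadratic Convergence without Control Constraints

**Theorem 3.3.** *Let Assumption 2.1 hold with $U_{\rm ad}=L^2(0,T;H)$. Then*
$$\|u_L-u_C\|\le C\tau^2,\qquad\|y_L-y_C\|\le C\tau^{3/2}.$$

*Proof.* The pair $(\hat y,\,Pu_C-P^\perp f)$ is feasible. Since $P^\perp\hat p=0$ and $u_C=q$, Lemma 3.1 gives $\|P^\perp u_C\|\le C\tau^2$. Therefore
$$\mathcal E(Pu_C-P^\perp f)=\|P^\perp(u_C+f)\|^2\le C\tau^4.$$
Now apply Lemmas 3.2 and 3.1. ∎

### 3.2. Convergence under Box Constraints

Spectral truncation does not preserve pointwise bounds, so we use positive averages instead. Their cost depends on the regularity of truncated functions. It is known that truncation preserves $H^s$ regularity for $0\le s<3/2$ [3, 16]. We need endpoint estimates of this kind, which we prove directly. Let
$$Q_\delta(v)=\sum_j\min\{\delta\mu_j,\delta^2\mu_j^2\}\,|v^j|^2 .$$

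**Lemma 3.4.** *Let $0<h,\delta\le1$.*

*(i) If $g\in H^2(\mathbb R)$ is supported in an interval of length $R$ and $v=\Pi(g)$, then*
$$\int_{\mathbb R}h^2|v'(x+h)-v'(x)|^2+\Psi\Big(\frac{v(x+h)+v(x-h)}2,\,g(x)\Big)\,dx\le C(R)\,h^3\|g''\|_{L^2}^2 .$$

*(ii) If $g\in V_2$ and $v=\Pi(g)$, then*
$$Q_\delta(v)+|e^{-\delta A}v-v|_0^2+\big|(v-g,\,e^{-\delta A}v-v)\big|\le C\delta^{3/2}|g|_2^2 .$$

*(iii) If in (ii) we have $v\notin H^2(\Omega)$, then $\liminf_{\delta\to0}\delta^{-3/2}Q_\delta(v)>0$.*

*Proof.* See Appendix A.2. ∎

**Theorem 3.5.** *Let Assumption 2.1 hold with $U_{\rm ad}=U_{a,b}$. Then*
$$\|u_L-u_C\|+\|y_L-y_C\|\le C\,(\tau|\log\tau|)^{5/4}.$$

*Proof.* We average $u_C$ in time, and also in space during a short initial layer. The high modes can then be solved for by a series in powers of $A^{-1}$, up to a very small remainder.

*Step 1: Averaging.* Extend $q$ in time by higher order reflection and a fixed cutoff. The extension has compact support and is bounded in $H^2(\mathbb R;H)\cap L^\infty(\mathbb R;V_2)$. Let $u=\Pi(q)$, which extends $u_C$. Put
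$$n=\lceil(m/2+3)\log_2(1/\tau)\rceil,\qquad\delta=n\tau .$$
Then $\tau^{-m/2}2^{-n}\le\tau^3$. For small $\tau$ we also have $n\ge m$ and $2\delta\le1$.

Let $\rho$ be the $n$-fold convolution of $(4\tau)^{-1}\mathbf 1_{(-2\tau,2\tau)}$, a classical device [10, Section 1.3]. It is an even probability density supported in $[-2\delta,2\delta]$. Differentiating $k$ of its factors bounds the total variation of $\rho^{(k)}$:
$$\|\rho^{(k)}\|_{\mathcal M}\le(2\tau)^{-k}\qquad(0\le k\le n).\tag{3.1}$$
With $*$ denoting convolution in time, define
$$v_1=\rho*(\mathbf 1_{t<3\delta}\,e^{-\delta A}u),\qquad v_2=\rho*(\mathbf 1_{t>3\delta}\,u),\qquad v=v_1+v_2 .$$
Since $a\le0<b$, the maximum principle gives $a\le v\le b$.

*Step 2: The cost of averaging.* Write $v=\rho*u+\rho*w$, where $w=\mathbf 1_{t<3\delta}(e^{-\delta A}u-u)$. Then
$$\mathcal E(v)\le2\mathcal E(\rho*u)+2\|\rho*w\|^2+2\langle u-q,\rho*w\rangle .$$
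As $\rho$ is even, Jensen's inequality and Lemma 3.4(i), applied in $t$ for a.e. $x$, give $\mathcal E(\rho*u)\le C\delta^3$.

Lemma 3.4(ii) gives $|w(s)|_0\le C\delta^{3/4}$. The function $u-q$ is uniformly Lipschitz with values in $H$. So for $|t-s|\le2\delta$, the same lemma yields
$$\big|((u-q)(t),w(s))\big|\le\big|((u-q)(s),w(s))\big|+C\delta^{7/4}\le C\delta^{3/2}.$$
Since $\rho*w$ vanishes for $t>5\delta$, we obtain
$$\mathcal E(v)\le C\delta^{5/2}.\tag{3.2}$$

*Step 3: The high modes.* By (3.1), $v_2\in H^n(\mathbb R;H)$. Define $z\in H^1(\mathbb R;H)$ by
$$z(t)=\sum_{k=0}^{n-1}(-1)^kA^{-k-1}P^\perp v_2^{(k)}(t+k\tau).$$
Since $v_2$ vanishes for $t\le n\tau$, the function $z$ vanishes for $t\le\tau$. By (1.4) and (3.1),
$$\|z\|_+\le\sum_{k=0}^{n-1}\tau^{k+1}(2\tau)^{-k}\,\|P^\perp u\|_{L^2(\mathbb R;H)}\le C\tau^{3/2}.\tag{3.3}$$
When $z$ is inserted into the delayed equation, the sum telescopes:
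$$z'(\cdot+\tau)+Az=P^\perp v+r,\qquad r=-P^\perp v_1-(-A)^{-n}P^\perp v_2^{(n)}(\cdot+n\tau).\tag{3.4}$$
Both $\mu^{m/2}e^{-\delta\mu}$ and $\mu^{m/2}(2\tau\mu)^{-n}$ are decreasing for $\mu\ge1/\tau$. Hence
$$\sup_t|r(t)|_m\le C\tau^{-m/2}(e^{-n}+2^{-n})\le C\tau^3 .$$

*Step 4: Absorbing the remainder.* By (1.4), also $|P^\perp f(t)|_m\le C\tau^3$ on $[0,T]$. By (1.5), there is thus $\theta=C\tau^3<1$ with $|r|+|P^\perp f|\le\theta\phi$ pointwise. Set
$$\tilde u=(1-\theta)v+\big[\theta\phi+(1-\theta)r-P^\perp f\big],\qquad\tilde y=S(\tilde u+f)+(1-\theta)z .$$
The bracket lies between $0$ and $2\theta\phi\le\theta b$, so $\tilde u\in U_{a,b}$. Moreover,
$$P^\perp(\tilde u+f)=(1-\theta)(P^\perp v+r),$$
so $(\tilde y,\tilde u)$ is feasible by (3.4).

Finally, $\|\tilde u-v\|\le C\tau^3$, and so $\mathcal E(\tilde u)\le\mathcal E(v)+C\tau^3$. The theorem follows from (3.2), (3.3) and Lemmas 3.1 and 3.2. ∎

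**Corollary 3.6.** *Under the assumptions of Theorem 3.5,*
$$\|u_L-u_F\|+\|y_L-y_F\|\le C\tau.$$
*If $y_d$ is only in $L^2(0,T+1;H)$, the left-hand side still tends to zero.*

*Proof.* The estimate follows from Theorem 3.5 and Lemma 2.4. The second claim follows from the density of $Y_d$ and the nonexpansive dependence on the target. ∎

### 3.3. Optimality of the Exponent 5/4

A kink in the initial value of the control has $L^2$ norm of order $\tau^{3/4}$ in the unstable modes. This part has to be compensated within a time of order $\tau$, which explains the exponent $3/4+1/2$.

**Theorem 3.7.** *Let Assumption 2.1 hold with $U_{\rm ad}=U_{a,b}$, and suppose that $u_F(0)\notin H^2(\Omega)$. Then every feasible pair $(y,u)$ satisfies*
$$\|u-u_C\|+e^{-c/\tau}\|y\|_+\ge c\,\tau^{5/4}.\tag{3.5}$$
*In particular, $\|u_L-u_C\|\ge c\tau^{5/4}$.*

*Proof. Step 1: A band of unstable modes.* Let $v=u_F(0)=\Pi(q_F(0))$. By Lemma 3.4, we have $c\delta^{3/2}\le Q_\delta(v)\le C\delta^{3/2}$ for small $\delta$.

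Let $M>1$. The modes with $\delta\mu_j\notin[1/M,M]$ contribute to $Q_\delta(v)$ at most
$$M^{-2}Q_{M\delta}(v)+MQ_{\delta/M}(v)\le CM^{-1/2}\delta^{3/2}.$$
Fix $M$ so large that this is at most half of the lower bound, and take $\delta=\tau/(2M)$. The projection $B$ onto the modes with $2\le\tau\mu_j\le2M^2$ then satisfies $|Bv|_0\ge c\tau^{3/4}$. Lemma 2.4 gives $|u_C(0)-v|_0\le C\tau$, and so
$$|Bu_C(0)|_0\ge c\tau^{3/4}.\tag{3.6}$$

*Step 2: A moment condition.* We parametrize the characteristic roots as in [11]. For $\vartheta\in(\pi/2,\pi)$, the number $\sigma=-\vartheta\cot\vartheta+i\vartheta$ has positive real part, and
$$-\sigma e^\sigma=\frac{\vartheta}{\sin\vartheta}\,e^{-\vartheta\cot\vartheta}.$$
This expression increases from $\pi/2$ to $\infty$. So for every mode in the band there is $s\in\mathbb C$ with
$$se^{\tau s}+\mu_j=0,\qquad\operatorname{Re}s\ge c/\tau,\qquad|s|\le C/\tau .$$

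Fix a smooth function $\chi$ that equals $1$ on $(-\infty,T/2]$ and $0$ on $[T,\infty)$. Testing (2.1) with $\varphi(t)=\chi(t)e^{-st}$ gives
$$\int_0^T(u+f)^j\varphi\,dt=\int_\tau^{T+\tau}y^j(t)\big(\mu_j\varphi(t)-\varphi'(t-\tau)\big)\,dt .$$
The last bracket vanishes for $t\le T/2$. Hence the modulus of the integral is at most $Ce^{-c/\tau}\|y^j\|_{L^2(0,T+\tau)}$.

*Step 3: Conclusion.* Integration by parts gives
$$u_C^j(0)=s\int_0^T(u_C-u-f)^j\varphi\,dt+s\int_0^T(u+f)^j\varphi\,dt-\int_0^T(\chi u_C^j)'e^{-st}\,dt .$$
We take the $\ell^2$ norm over the band. For the first term we use $\|\varphi\|_{L^2(0,T)}\le C\sqrt\tau$, and for the second we use Step 2. For the third we use Minkowski's inequality and the bound for $u_C$ in $W^{1,\infty}(0,T;H)$. After decreasing $c$, we obtain
$$|Bu_C(0)|_0\le C\tau^{-1/2}\big(\|u-u_C\|+\|P^\perp f\|+e^{-c/\tau}\|y\|_+\big)+C\tau .$$
Since $\|P^\perp f\|\le C\tau^2$, this and (3.6) prove (3.5). The last claim follows because $\|y_L\|_+$ is bounded, by comparison with the feasible pair in the proof of Theorem 2.2. ∎

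Under the assumptions of Theorem 3.7, the Cattaneo control itself cannot be used in (1.1). By (3.5), it either has no state in $L^2$, or its state is exponentially large in $1/\tau$.

### 3.4. Localized Controls

Let $(y_\omega,u_\omega)$ solve (F) with $U_{\rm ad}=U_\omega$ and the additional state constraint
$$y=0\quad\text{in }(0,T)\times O.\tag{3.7}$$
The admissible pairs form a closed subspace, so this solution exists and is unique.

**Theorem 3.8.** *Let Assumption 2.1 hold with $U_{\rm ad}=U_\omega$, so that $y_0=y_1=0$. Then $y_L\to y_\omega$ and $u_L\to u_\omega$ in $L^2(0,T;H)$. Consequently,*
$$\lim_{\tau\to0}\|u_L-u_C\|=\|u_\omega-u_F\| .$$
*This limit is positive for all $y_d$ outside a closed proper subspace of $Y_d$.*

*Proof.* Let $(y,u)$ be feasible and let $\varphi\in C_0^\infty(O)$. By (2.2),
$$(y(t+\tau),\varphi)=\int_0^t(y,\Delta\varphi)\,ds.$$
Induction over intervals of length $\tau$ shows that $y=0$ in $(0,T+\tau)\times O$. Thus heat never leaves $\overline\omega$ in the delayed model.

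We have $y_\omega\in H^1(0,T;H)\cap L^2(0,T;V_2)$. Extend it by zero to $t<0$, and put
$$\tilde y(t)=y_\omega(t-\tau),\qquad\tilde u(t)=y_\omega'(t)+Ay_\omega(t-\tau).$$
This pair is feasible by (3.7). By continuity of translations, its cost converges to the cost $J_\omega$ of $(y_\omega,u_\omega)$. So the optimal values of (L) have upper limit at most $J_\omega$, and the pairs $(y_L,u_L)$ are bounded.

By (2.1), each $y_L^j$ is bounded in $H^1$, so we can pass to the limit mode by mode in (2.2). Every weak accumulation point of $(y_L,u_L)$ therefore satisfies the heat equation, the control constraint and (3.7). Its cost is at most $J_\omega$ by lower semicontinuity, so it equals $(y_\omega,u_\omega)$. Weak convergence and convergence of the costs give strong convergence. The formula for the limit follows from Lemma 2.4.

The map $y_d\mapsto u_\omega-u_F$ is linear and continuous, so it remains to show that it is not zero. Take a time-independent target $0\le y_d\in C_0^\infty(O)$ with $y_d\ne0$. Then $u_\omega=0$. If also $u_F=0$, then $S_0^*y_d$ would vanish in $(0,T)\times\omega$. This contradicts the strict positivity of the heat kernel. ∎

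## 4. A Model Problem

All three orders occur for targets that are multiples of $e_1$. We write $\asymp$ for two-sided bounds with constants independent of $\tau$.

**Theorem 4.1.** *Let $y_0=y_1=0$ and $y_d=\gamma e_1$ with $\gamma>0$.*

*(i) Without control constraints, $\|u_L-u_C\|\asymp\tau^2$ and $\|u_L-u_F\|\asymp\tau$.*

*(ii) Let $d\le3$, let $-\infty<a<0<b<\infty$, and let $\gamma$ be large enough. For $U_{\rm ad}=U_{a,b}$,*
$$c\tau^{5/4}\le\|u_L-u_C\|\le C(\tau|\log\tau|)^{5/4},\qquad\|u_L-u_F\|\asymp\tau .$$

*(iii) For $U_{\rm ad}=U_\omega$ and $\lambda\mu_1^2>1$, we have $\|u_L-u_C\|\asymp1$.*

*Proof.* Only the lower bounds remain to be shown.

(i) Let $\mu=\mu_1$ and $I=(0,T)$, and define
$$D_L\varphi=\varphi'(\cdot+\tau)+\mu\varphi,\qquad D_C\varphi=\tau\varphi''+\varphi'+\mu\varphi,\qquad D_F\varphi=\varphi'+\mu\varphi .$$
Let $\varphi\in C_0^\infty(I)$, let $X\in\{L,C,F\}$, and let $\tau$ be small. Varying the optimal pair in the direction $(D_X^*\varphi\,e_1,\ D_XD_X^*\varphi\,e_1)$ gives
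$$\int_Iu_X^1\,(\varphi+\lambda D_XD_X^*\varphi)\,dt=\mu\gamma\int_I\varphi\,dt.\tag{4.1}$$
Direct computation shows that
$$
\begin{aligned}
D_FD_F^*\varphi&=\mu^2\varphi-\varphi'',\\
D_CD_C^*\varphi&=D_FD_F^*\varphi+2\mu\tau\varphi''+\tau^2\varphi^{(4)},\\
D_LD_L^*\varphi&=D_FD_F^*\varphi+2\mu\tau\varphi''+O(\tau^3).
\end{aligned}
$$
Subtracting the identities (4.1) and using Lemma 2.4, we find
$$
\begin{aligned}
\tau^2\Big|\int_Iu_F^1\varphi^{(4)}dt\Big|&\le C(\varphi)\big(\|u_L-u_C\|+\tau^3\big),\\
\tau\Big|\int_Iu_F^1\varphi''dt\Big|&\le C(\varphi)\big(\|u_C-u_F\|+\tau^2\big).
\end{aligned}\tag{4.2}
$$
The function $u_F^1$ is not a polynomial on $I$. Otherwise (4.1) would make it a nonzero constant, whereas $u_F^1(T)=0$. So each integral in (4.2) is nonzero for some $\varphi$. This gives $\|u_L-u_C\|\ge c\tau^2$ and $\|u_C-u_F\|\ge c\tau$. Theorem 3.3 then gives $\|u_L-u_F\|\ge c\tau$.

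(ii) By Lemma 2.4, $|q(t)|_0\le C(T-t)$ and $|q(t)|_2\le C$, and likewise for $q_F$. Interpolation and $H^{7/4}(\Omega)\hookrightarrow L^\infty(\Omega)$ bound both functions pointwise by $C(T-t)^{1/8}$. So the constraints in (C) and (F) are inactive on a fixed interval $I=(T-\varepsilon,T)$.

On this interval, (4.1) holds for $X=C,F$, and so does the second estimate in (4.2). As before, $\|u_C-u_F\|\ge c\tau$. Theorem 3.5 then gives $\|u_L-u_F\|\ge c\tau$.

It remains to check the hypothesis of Theorem 3.7. We have
$$\lambda q_F(0)=\gamma\mu_1^{-1}(1-e^{-\mu_1T})\,e_1-(S_0^*y_F)(0).$$
Since $a\le u_F\le b$, the state $y_F$ is bounded in $L^2(0,T;V_2)$ independently of $\gamma$. Hence the last term is bounded in $V_3\hookrightarrow C^1(\overline\Omega)$.

For large $\gamma$, the function $q_F(0)$ therefore takes the value $b$, and it does so only where $e_1=O(1/\gamma)$. Such points are close to $\partial\Omega$, where $|\nabla e_1|\ge c$. So $\nabla q_F(0)\ne0$ there. Thus $\nabla u_F(0)$ jumps across a $C^1$ hypersurface, and $u_F(0)\notin H^2(\Omega)$.

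(iii) We have $y_F=K(y_d-y_F)$ with $K=\lambda^{-1}S_0\mathbf 1_{\overline\omega}S_0^*$. Put $\kappa=(\lambda\mu_1^2)^{-1}<1$. The operator $K$ preserves positivity, has norm at most $\kappa$, and satisfies $Ky_d\le\kappa y_d$. Therefore
$$y_d-y_F=\sum_{k\ge0}K^{2k}(y_d-Ky_d)\ge(1-\kappa)y_d .$$
It follows that $y_F\ge(1-\kappa)Ky_d>0$ in $(0,T)\times\Omega$. So $y_F$ violates (3.7), and $u_F\ne u_\omega$. ∎

## 5. Conclusion and Outlook

The Cattaneo control problem of [1] is the first order expansion of a well-posed control problem for the ill-posed delayed heat equation. Under Assumption 2.1, the accuracy of this expansion depends on the admissible set. The controls agree to second order without constraints. Under box constraints that produce a kink at the initial time, the exponent is exactly $5/4$. For localized controls and generic targets, the two problems have different limits.

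The bounds in Theorems 3.5 and 3.7 differ by the factor $|\log\tau|^{5/4}$, and we have not determined whether it can be removed. The case $\lambda=0$ and nonsmooth domains are not covered.

## Appendix A. Proofs of Section 3

### A.1. Proof of Lemma 3.1

Let $\mu_1\le\mu\le1/\tau$. Let $k_L$ and $k_C$ vanish for $t<0$ and solve
$$k_L'(\cdot+\tau)+\mu k_L=\delta_0,\qquad\tau k_C''+k_C'+\mu k_C=\delta_0,$$
where $\delta_t$ is the Dirac measure at $t$. Put $E(t)=\int_0^t(k_L-k_C)\,ds$.

**Lemma A.1.** *For $k\in\{k_L,k_C\}$, uniformly in $\mu$ and $\tau$,*
$$\mu\|k\|_{L^1}+\mu\|k\|_{L^2}^2+\|k'\|_{\mathcal M}\le C,\qquad\|E\|_{L^1}\le C\tau^2,\qquad\|E\|_{L^2}\le C\tau^{3/2}.$$

*Proof.* For the $L^1$ and $L^2$ bounds on $k$, we rescale time so that $\tau=1$ and $0<\mu\le1$. The symbols are then $D(s)=se^s+\mu$ and $D(s)=s^2+s+\mu$.

The function $se^s+\mu$ has no zeros with $\operatorname{Re}s\ge0$ when $0<\mu<\pi/2$ [9], and its fundamental solution then decays exponentially [8, Chapter 1]. For the second symbol this is elementary. So $k$ has Fourier transform $1/D(i\xi)$.

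We claim that $|D(i\xi)|\ge c(|\xi|+\mu)$. For the first symbol,
$$|D(i\xi)|^2=\xi^2+\mu^2-2\mu\xi\sin\xi\ge\big(1-\sin\tfrac32\big)(\xi^2+\mu^2)\qquad\text{if }|\xi|\le\tfrac32,$$
and otherwise $|D(i\xi)|\ge|\xi|-\mu\ge(|\xi|+\mu)/5$. For the second symbol, $|D(i\xi)|\ge|\xi|$ always, and $|D(i\xi)|\ge3\mu/4$ if $|\xi|\le\mu/2$.

Since $|D'(i\xi)|\le2(1+|\xi|)$, Plancherel's theorem gives $\|k\|_{L^2}^2\le C\mu^{-1}$ and $\|tk\|_{L^2}^2\le C\mu^{-3}$. Splitting the integral at $t=1/\mu$ yields
$$\|k\|_{L^1}\le\mu^{-1/2}\|k\|_{L^2}+\mu^{1/2}\|tk\|_{L^2}\le C/\mu .$$

We now return to general $\tau$. The bounds for $k'$ follow from
$$k_L'=\delta_\tau-\mu k_L(\cdot-\tau),\qquad k_C'=(\tau^{-1}e^{-t/\tau}\mathbf 1_{t>0})*(\delta_0-\mu k_C).$$
Let $\beta(t)=(\tau+t)\mathbf 1_{(-\tau,0)}(t)$. Its two-sided Laplace transform is $(e^{\tau s}-1-\tau s)/s^2$. Comparing Fourier transforms gives
$$k_L-k_C=-(\beta*k_L'*k_C')'.$$
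The triple convolution vanishes for $t<0$, so $E=-\beta*k_L'*k_C'$. Finally, $\|\beta\|_{L^1}=\tau^2/2$ and $\|\beta\|_{L^2}^2=\tau^3/3$. ∎

*Proof of Lemma 3.1.* The bound for $S$ follows from $\|k_L\|_{L^1}\le C/\mu_1$.

*Low modes of the state.* Fix $j$ with $\mu=\mu_j\le1/\tau$. Let $w=(u_C+f)^j$, extended by $0$ for $t<0$ and by $w(T)$ for $t>T$. Put
$$N_j=\|w\|_{H^1(0,T)}+\|y_d^j\|_{H^2(0,T+1)}+\mu|y_d^j(T)| .$$
By Lemma 2.4 and Assumption 2.1, $\sum_jN_j^2\le C$.

The function $\eta=k_C*w$ equals $y_C^j$ on $(0,T)$. On $(0,T+\tau)$ we have
$$\hat y^j-\eta=E*\big(w(0)\delta_0+\mathbf 1_{(0,T)}w'\big).$$
Hence
$$\|\hat y^j-\eta\|_{L^2(0,T+\tau)}\le C\tau^{3/2}N_j,\qquad\|\hat y^j-\eta\|_{L^1(0,T+\tau)}\le C\tau^2N_j.\tag{A.1}$$

*Low modes of the adjoint state.* Let $\zeta(r)=(\eta-y_d^j)(T-r)$ for $-\tau\le r\le T$. Lemma A.1 gives $\|\eta'\|_{L^\infty}+\mu\|\eta\|_{L^\infty}\le C\|w\|_{L^\infty}$, and so
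$$\|\zeta'\|_{L^\infty}+\mu|\zeta(0)|\le CN_j .$$
For $0<r<T$, equation (2.3) and the definition of $\hat p$ give
$$
\begin{aligned}
p_C^j(T-r)&=k_C*\big(\mathbf 1_{(0,T)}\zeta+\tau\zeta(0)\delta_0\big)(r),\\
\hat p^j(T-r)&=k_L*\big(\mathbf 1_{(-\tau,T)}\zeta\big)(r)+R(r).
\end{aligned}
$$
Here $\|R\|_{L^2}\le\|k_L\|_{L^2}\|\hat y^j-\eta\|_{L^1}\le C\tau^2N_j$.

The ramp $r_+=\max\{r,0\}$ satisfies
$$r_+=k_C*(\tau\delta_0+\mathbf 1_{r>0}+\mu r_+)=k_L*(\mathbf 1_{r>-\tau}+\mu r_+).$$
We subtract $\zeta(0)r_+$ from both adjoint states. This cancels the Dirac mass that comes from the terminal term of (C), and leaves
$$(\hat p^j-p_C^j)(T-\cdot)=(k_L-k_C)*h_1+k_L*h_2+R\quad\text{on }(0,T),$$
where
$$h_1=\mathbf 1_{(0,T)}\big(\zeta-\zeta(0)(1+\mu r)\big),\qquad h_2=\mathbf 1_{(-\tau,0)}(\zeta-\zeta(0)).$$
Since $h_1$ has no jump at $0$, the first term equals $E*h_1'$ on $(0,T)$. Moreover, $\|h_1'\|_{L^2(0,T)}\le CN_j$ and $\|h_2\|_{L^1}\le C\tau^2N_j$. Lemma A.1 now gives
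$$\|\hat p^j-p_C^j\|_{L^2(0,T)}\le C\tau^2N_j.\tag{A.2}$$

*High modes.* Let $\tau\mu>1$, and let $\tau z''+z'+\mu z=w$ on $(0,T)$ with $z(0)=0$ and $z'(0)=z_1$. Testing with $z'$ and with $\tau z'+z$ gives
$$
\begin{aligned}
\|z'\|_{L^2}^2+\mu z(T)^2&\le\|w\|_{L^2}^2+\tau z_1^2,\\
\mu\|z\|_{L^2}^2&\le\tfrac12\tau^2z_1^2+\|w\|_{L^2}\big(\tau\|z'\|_{L^2}+\|z\|_{L^2}\big).
\end{aligned}
$$
Therefore
$$\|z\|_{L^2}+\sqrt\tau\,|z(T)|\le C\tau\big(\|w\|_{L^2}+\sqrt\tau\,|z_1|\big).$$
Applied to the state equation, this gives
$$\|P^\perp y_C\|+\sqrt\tau\,|P^\perp y_C(T)|_0\le C\tau\|P^\perp(u_C+f)\|\le C\tau^{3/2}.$$
By (1.4), the same expression with $y_d$ in place of $y_C$ is $O(\tau^2)$. A second application, to (2.3), gives $\|P^\perp p_C\|\le C\tau^{5/2}$. Summing the squares of (A.1) and (A.2) over the low modes completes the proof. ∎

### A.2. Proof of Lemma 3.4

(i) First suppose that $g$ takes neither of the values $a,b$ on $[x-h,x+h]$. On this interval, $v$ either equals $g$ or is constant. The integrand is then at most
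$$h^2|g'(x+h)-g'(x)|^2+|g(x+h)-2g(x)+g(x-h)|^2,$$
whose integral over $\mathbb R$ is at most $2h^4\|g''\|_{L^2}^2$.

Now suppose that $g$ takes a value $\ell\in\{a,b\}$ on $[x-h,x+h]$, and let $G(x)=\max_{[x-h,x+h]}|g'|$. Both $|v(x)-g(x)|$ and $|v(x\pm h)-v(x)|$ are at most $hG(x)$. So the integrand is at most $7h^2G(x)^2$.

Choose a maximal $h$-separated subset $\{x_i\}$ of $\{g=\ell\}$. Then $|x-x_i|\le2h$ for some $i$, and
$$G(x)^2\le2g'(x_i)^2+6h\int_{x_i-3h}^{x_i+3h}|g''|^2 .$$
These intervals have bounded overlap. So the total contribution of such $x$ is at most
$$Ch^3\Big(\sum_ig'(x_i)^2+h\|g''\|_{L^2}^2\Big).$$

If $g'(x_i)\ne0$, let $I_i$ be the component of $\{g'\ne0\}$ that contains $x_i$. Since $g$ is strictly monotone on each component, the $I_i$ are disjoint. They have length at most $R$, and $g'$ vanishes at their endpoints. Hence $g'(x_i)^2\le R\int_{I_i}|g''|^2$. Summing over $i$ proves (i).

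(ii) Extend $g$ boundedly to $\bar g\in H^2(\mathbb R^d)$ with support in a fixed ball, and let $W=\Pi(\bar g)$. Applying (i) on lines parallel to the $i$-th axis and using Plancherel's theorem, we get
$$\int\xi_i^2\,|e^{\mathrm ih\xi_i}-1|^2\,|\mathcal FW|^2\,d\xi\le Ch|g|_2^2 .$$
Averaging over $0<h<\sqrt\delta$ and summing over $i$ gives
$$\int\min\{\delta|\xi|^2,\delta^2|\xi|^4\}\,|\mathcal FW|^2\,d\xi\le C\delta^{3/2}|g|_2^2 .$$

Split $W=W_1+W_2$ into the frequencies above and below $\delta^{-1/2}$. Let $v_k\in H^1_0(\Omega)$ solve $\Delta v_k=\Delta W_k$ in $\Omega$. Since $v\in H_0^1(\Omega)$, we have $v=v_1+v_2$. Hence
$$Q_\delta(v)\le2\delta|v_1|_1^2+2\delta^2|v_2|_2^2\le2\delta\|\nabla W_1\|_{L^2}^2+2\delta^2\|\Delta W_2\|_{L^2}^2\le C\delta^{3/2}|g|_2^2 .$$
The same bound holds for $Q_\delta(v-g)$, because $Q_\delta(g)\le\delta^2|g|_2^2$.

For $x\ge0$, both $(1-e^{-x})^2$ and $e^{-x}-1+x$ lie between $0$ and $\min\{x,x^2\}$. The first bound gives $|e^{-\delta A}v-v|_0^2\le Q_\delta(v)$. Since $\nabla(v-g)\cdot\nabla v=0$ a.e., the second gives
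$$\big|(v-g,e^{-\delta A}v-v)\big|=\Big|\sum_j(e^{-\delta\mu_j}-1+\delta\mu_j)(v-g)^jv^j\Big|\le\sqrt{Q_\delta(v-g)\,Q_\delta(v)} .$$
This proves (ii).

(iii) Suppose that $\delta^{-3/2}Q_\delta(v)\to0$ along a sequence $\delta\to0$, and let $h=\sqrt\delta$. Split $v=v_1+v_2$ into the modes with $\delta\mu_j>1$ and $\delta\mu_j\le1$. For every cube $K\Subset\Omega$ and every coordinate vector $\mathbf n_i$,
$$\frac1h\int_K|\partial_iv(x+h\mathbf n_i)-\partial_iv(x)|^2\,dx\le\frac Ch\big(|v_1|_1^2+h^2|v_2|_2^2\big)=C\delta^{-3/2}Q_\delta(v)\to0 .$$
By Fatou's lemma, the corresponding one-dimensional quotient has lower limit zero on almost every open segment of $K$ in direction $\mathbf n_i$. On almost every such segment, $g$ belongs to $H^2$ and hence to $C^1$.

Consider one of these segments. At a point with $g\in\{a,b\}$ and $\partial_ig\ne0$, the derivative $\partial_iv$ would jump, and the lower limit would be at least $|\partial_ig|^2>0$. So $\partial_ig$ vanishes wherever $g\in\{a,b\}$.

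It follows that the increments of $\partial_iv=\mathbf 1_{a<g<b}\,\partial_ig$ along the segment are bounded by the integrals of $|\partial_i^2g|$. Thus $\partial_i^2v$ is a function with $|\partial_i^2v|\le|\partial_i^2g|$ in $\Omega$. Hence $\Delta v\in L^2(\Omega)$ and $v\in V_2$, a contradiction. ∎

## References

1. S. Blauth, R. Pinnau, M. Andres, C. Totzeck, Asymptotic analysis for optimal control of the Cattaneo model, J. Math. Anal. Appl. (2023) 127375, arXiv:2302.07630.
2. R. Bonalli, B. Hérissé, E. Trélat, Continuity of Pontryagin extremals with respect to delays in nonlinear optimal control, arXiv:1805.11990.
3. G. Bourdaud, Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev, J. Funct. Anal. 97 (1991) 351–360.
4. P. Colli, E. Rocca, J. Sprekels, Asymptotic analysis of an optimal control problem for a phase field tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2610.04380.
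5. P. Colli, J. Sprekels, On the optimal control of viscous Cahn–Hilliard systems with hyperbolic relaxation of the chemical potential, arXiv:2503.15444.
6. M. Dreher, R. Quintanilla, R. Racke, Ill-posed problems in thermomechanics, Appl. Math. Lett. 22 (2009) 1374–1379.
7. R. S. Falk, Error estimates for the approximation of a class of variational inequalities, Math. Comp. 28 (1974) 963–971.
8. J. K. Hale, S. M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, 1993.
9. N. D. Hayes, Roots of the transcendental equation associated with a certain difference-differential equation, J. London Math. Soc. 25 (1950) 226–232.
10. L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
11. R. S. Ismagilov, N. A. Rautian, V. V. Vlasov, Examples of very unstable linear partial functional differential equations, arXiv:1402.4107.
12. P. M. Jordan, W. Dai, R. E. Mickens, A note on the delayed heat equation: Instability with respect to initial data, Mech. Res. Commun. 35 (2008) 414–420.
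13. D. Khusainov, M. Pokojovy, E. Azizbayov, Construction of exact control for a one-dimensional heat equation with delay, arXiv:1401.5664.
14. D. Khusainov, M. Pokojovy, Solving the linear 1D thermoelasticity equations with pure delay, preprint, Universität Konstanz, 2014.
15. J.-L. Lions, Control of Distributed Singular Systems, Gauthier-Villars, 1985.
16. G. Savaré, On the regularity of the positive part of functions, Nonlinear Anal. 27 (1996) 1055–1074.
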